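# Convex Tensor Train Rank Minimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convex surrogate for tensor train (TT) rank is a sum of nuclear norms of unfoldings. Minimizing it involves exponentially many variables, and existing methods either pay an exponential cost or give up global optimality. We show that neither is necessary. First, we give a deterministic algorithm that solves the convex problem to accuracy $\varepsilon$ in time polynomial in the order, the mode size, the number of observations and $\log(1/\varepsilon)$. It needs no incoherence, no initial point and no rank assumption on the unknown tensor, and it applies to every family of unfoldings that do not cross. Next, we show that crossing is a real obstacle. If it is allowed, computing the optimal value is #P-hard, and it is BQP-hard even at inverse polynomial accuracy.

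## 1 Introduction

Tensor train (TT) decomposition [18] stores an order-$K$ tensor of mode size $I$ in space linear in $K$. To estimate such a tensor without knowing its rank, Phien et al. [19] and Imaizumi et al. [13] penalize the *Schatten TT norm*, the average of the nuclear norms of $K-1$ unfoldings. The resulting problem is convex, but it has $I^K$ variables.

This has forced a choice between two kinds of algorithms. The method TT-ADMM of [13] converges to the optimum, but it stores the full tensor. Their method TT-RALS keeps only TT components, but it optimizes a nonconvex problem. Whether one method can have both advantages is not obvious. For a single unfolding, we could discard the unobserved rows and columns. For several unfoldings this fails, because zeroing rows of one can increase the nuclear norm of another.

In this paper, we prove that **the convex problem itself can be solved in polynomial time**. Given $n$ observed entries, our algorithm returns an $\varepsilon$-optimal tensor in TT format. Its cost is polynomial in $n$, $K$ and $I$, and polylogarithmic in $1/\varepsilon$ and in the scales of the data and the penalty. The same holds for the Tucker and hierarchical Tucker penalties, for arbitrary weights, and for general low-rank measurements.

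The algorithm is an interior-point method for a semidefinite program of exponential size. It rests on three facts.

1. Every point of the central path has small numerical rank. As a result, the path can be traversed in polynomially many steps.
2. The inverse Hessian also has small numerical rank as an operator, with only polylogarithmic dependence on its condition number.
3. An analytic curve of numerically low-rank tensors can be followed in compressed form by high-order extrapolation. We use this for the central path, and again for inverting the Hessian.

Convexity and sparse data alone do not explain the result. We prove that the same problem is intractable when the unfoldings may cross.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X=\mathbb R^{I_1\times\cdots\times I_K}$ with $K\ge2$, $I=\max_kI_k$ and $N=\prod_kI_k$. For a set $S$ of modes, let $\mathcal X_S=\bigotimes_{k\in S}\mathbb R^{I_k}$. The unfolding $Q_S(X)$ is the matrix whose rows are indexed by the modes in $S$, and $Q_S^*$ folds it back. Its column space is $\mathcal U_S(X)\subset\mathcal X_S$. These spaces are nested:
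$$\mathcal U_T(X)\subset\mathcal U_S(X)\otimes\mathcal X_{T\setminus S}\qquad(S\subset T).\tag{1}$$

We write $\sigma_j$ for singular values in decreasing order, $\|\cdot\|_s$ for the nuclear norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $C,c$ denote positive absolute constants.

### 2.2 Tensor Train and Tree Formats

Two sets of modes $S,T$ *cross* if $S\cap T$, $S\cap T^c$, $S^c\cap T$ and $S^c\cap T^c$ are all nonempty. Let $\mathcal S$ be a nonempty cross-free family of nonempty proper sets of modes. Replacing $S$ by $S^c$ only transposes $Q_S$, so we may assume that no member contains mode $K$. Any two members are then nested or disjoint. Hence they are nodes of a binary tree $\mathcal T$ whose root is $\{1,\dots,K\}$ and whose leaves are the single modes.

We fix such a tree, and "node" always means a non-root node. The TT family is $\{\{1,\dots,k\}:k<K\}$, and the Tucker family consists of the single modes. We use the following property.

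> **(N)** For any nodes $S$ and $T$, one of $S,S^c$ is contained in $T$ or in $T^c$. When $T$ is fixed, we denote this side by $S'$.

The *rank* of $X$ is $\max_T\operatorname{rank}Q_T(X)$ over the nodes. For the TT family it bounds the TT rank. We recall some standard facts [8, 10].

A tensor of rank $r$ has a *tree format* with $O(KIr+Kr^3)$ parameters. An operator on $\mathcal X$ is a tensor with mode sizes $I_k^2$. Its rank at $T$ is the least number of Kronecker products across $(T,T^c)$ that sum to it. Ranks at most add under sums and at most multiply under operator products. Sums, products, inner products and the compact SVD at any node can be computed in time polynomial in the sizes of the formats. So can a truncation $\operatorname{trunc}_r(X)$ of rank at most $r$ with
$$\|X-\operatorname{trunc}_r(X)\|_F^2\le 2K\max_T\sum_{j>r}\sigma_j(Q_T(X))^2.\tag{2}$$

As is usual for these formats, we count real arithmetic operations. Elementary functions have unit cost, and a QR decomposition or SVD has cubic cost.

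### 2.3 Convex Tensor Completion Problem

We are given observations $Y\in\mathbb R^n$ and tensors $A_1,\dots,A_n,B$ in tree format. Let $\mathfrak X(X)=(\langle A_i,X\rangle)_{i\le n}$. For weights $w_S>0$ and $\rho\ge0$, we minimize $F=f+g$, where
$$f(X)=\frac12\|Y-\mathfrak X(X)\|^2+\frac\rho2\|X-B\|_F^2,\qquad g(X)=\sum_{S\in\mathcal S}w_S\|Q_S(X)\|_s.\tag{3}$$
Let $R\ge\max\{n,1\}$ bound the sum of the ranks of the given formats. We put
$$w=\sum_Sw_S,\qquad\mathcal C=\rho\,\mathrm{Id}+\mathfrak X^*\mathfrak X,\qquad D=\rho B+\mathfrak X^*Y,$$
so that $\nabla f(X)=\mathcal CX-D$.

In tensor completion, each $A_i$ selects one entry, $\rho=0$, $B=0$ and $R=n$. The TT family with $w_S=n\lambda_n/(K-1)$ gives exactly the convex problem of [13]. General rank-one $A_i$ give regression with product features. The case $n=0$, $\rho=1$ is the proximal map of $g$ at $B$.

## 3 Central Path of TT Rank Minimization

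We smooth the nuclear norm by the conjugate of the barrier $b(W)=-\log\det(\mathrm{Id}-WW^T)$. By von Neumann's trace inequality,
$$\Phi(Z):=\sup_{\|W\|<1}\{\langle W,Z\rangle-b(W)\}=\sum_j\varphi(\sigma_j(Z)),$$
where $\varphi(0)=0$ and $\varphi'(s)=s/(1+\sqrt{1+s^2})$. For $\rho>0$ and $t>0$, the *central point* $X_t$ is the unique minimizer of
$$F_t(X)=f(X)+\frac1t\sum_{S\in\mathcal S}\Phi\big(tw_SQ_S(X)\big).\tag{4}$$

Our first result shows that the whole path can be stored. All proofs are in the appendices.

**Theorem 1.** *Let $X$ be a central point or any minimizer of $F$. For every node $T$ and every $r\ge0$,*
$$\sum_{j>r}\sigma_j(Q_T(X))\le CR\,e^{-c\sqrt{r/R}}\,\|X\|_F.$$

The bound does not depend on $K$, $I$, $t$ or the weights. It also controls the speed of the path. For the TT family, the worst-case barrier parameter is of order $I^{\lfloor K/2\rfloor}$. Along the path, however, only the singular values above roughly $1/(tw_S)$ contribute.

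**Theorem 2.** *Let $\rho>0$ and $\nu_t=CKR\log^2(2+Rtw\|D\|_F/\rho)$, with $C$ sufficiently large.*

1. *We have $\|X_t\|_F\le\|D\|_F/\rho$ and $F(X_t)-\min F\le\nu_t/t$.*
2. *The map $z\mapsto X_{te^z}$ extends holomorphically to $|z|<1/(40\sqrt{\nu_t})$, where it stays within $w/\rho$ of $X_t$ in Frobenius norm.*

## 4 Path Following with Truncation

### 4.1 Tracking a Low-Rank Curve

Ordinary path following keeps a constant distance from the path in the Hessian norm. Truncation controls the Frobenius norm instead, and the ratio of these norms can be exponential in the input length. Taking many Newton steps before truncating would let the ranks explode. We therefore make the *predictor* exponentially accurate. It is a linear combination of earlier points, so ranks only add.

Consider a smooth curve of tensors $x(\tau)$, $\tau\le0$, and numbers $M\ge1$ and $0<\delta\le1$ with the following properties.

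- **(a)** $\|x^{(m)}(\tau)\|_F\le m!\,M\delta^{-m}$ for all $m\ge1$.
- **(b)** We are given $x_{-\infty}$ in tree format with $\|x(\tau)-x_{-\infty}\|_F\le Me^\tau$.
- **(c)** For $0<\eta<1/2$, every $Q_T(x(\tau))$ is within Frobenius distance $\eta$ of a matrix of rank at most $r(\eta)$.
- **(d)** Given $\tau$, $\eta$ and $\bar x$ with $\|\bar x-x(\tau)\|_F\le1$, a *corrector* returns $x^+$ in tree format with $\|x^+-x(\tau)\|_F\le M\|\bar x-x(\tau)\|_F^2+\eta$.

For an integer $m$, set $\eta=16^{-m}$, $h=\delta/(8m)$ and $j_0=\lceil h^{-1}\log(M/\eta)\rceil$. Put $x_j=\operatorname{trunc}_{r(\eta)}(x_{-\infty})$ for $j\le-j_0$. For $j=-j_0+1,\dots,0$, compute
$$\bar x_j=\sum_{i=1}^m(-1)^{i+1}\binom mi x_{j-i},\qquad x_j=\operatorname{trunc}_{r(\eta)}\big(\operatorname{corrector}(jh,\eta,\bar x_j)\big).\tag{5}$$

**Theorem 3.** *If $4^m\ge M(M+7\sqrt K)^2$, then $\|x_0-x(0)\|_F\le7\sqrt K\,16^{-m}$. The procedure makes $O(m^2/\delta)$ corrector calls, each on a tensor of rank at most $m\,r(\eta)$.*

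### 4.2 Newton Correction

On the central path, the corrector is one Newton step for $F_t$. This requires solving an ill-conditioned linear system in $N$ unknowns. We do so by tracking a second curve, which consists of resolvents of the Hessian.

**Theorem 4.** *Let $\rho,t,\eta>0$, and let $X$ be given in a tree format of rank $r$. Put $\kappa=1+(\sum_i\|A_i\|_F^2+tw^2)/\rho$. We can compute, in tree format, the gradient $\nabla F_t(X)$ and an operator $J$ with*
$$\|J-\nabla^2F_t(X)^{-1}\|\le\eta,$$
*in time polynomial in $K$, $I$, $R$, $r$ and $\log(2\kappa+1/(\rho\eta))$.*

We call the complete algorithm *TT-Path*. It increases $\rho$ by a negligible amount and chooses a large $t_1$. It then runs (5) on $x(\tau)=X_{t_1e^\tau}$, starting from $\mathcal C^{-1}D$, with the corrector $\bar X\mapsto\bar X-J\nabla F_t(\bar X)$.

## 5 Theoretical Analysis

### 5.1 Cross-Free Unfoldings

Let $0<\varepsilon<1$. Let $\Lambda\ge2$ be an upper bound on $K$, $R$, $\|Y\|$, $\|A_i\|_F$, $\|B\|_F$, $\rho$, $w_S$, $1/w_S$ and $1/\varepsilon$. Our main result is the following.

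**Theorem 5.** *For every cross-free family $\mathcal S$ and every instance of (3), TT-Path returns a tensor $\widetilde X$ in a tree format of rank $O(R\log^2\Lambda)$ with*
$$F(\widetilde X)\le\min_{X\in\mathcal X}F(X)+\varepsilon.$$
*It takes $O(\sqrt{KR}\log^3\Lambda)$ Newton steps. Its total time and space are polynomial in $K$, $I$, $R$ and $\log\Lambda$.*

The minimum is over all tensors, and the degree of the polynomial is an absolute constant. If $\rho>0$, strong convexity also gives $\|\widetilde X-\widehat X\|_F^2\le2\varepsilon/\rho$ for the minimizer $\widehat X$. In particular, the proximal map of the Schatten TT norm can be evaluated at a tensor train in polynomial time.

The squared loss is not essential.

**Corollary 6.** *The following problems can also be solved to accuracy $\varepsilon$ in time polynomial in $K$, $I$, $R$ and $\log\Lambda$.*

1. *Minimize $\ell(\mathfrak X(X))+g(X)$, where $\ell\ge0$ is convex, $\Lambda$-Lipschitz and given by a value oracle, and $\ell(0)\le\Lambda$.*
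2. *Minimize $g(X)$ subject to $n$ prescribed entries, which are matched exactly.*

### 5.2 Crossing Unfoldings

For completion, problem (3) is convex and has a short description for any family $\mathcal S$. Nevertheless, Theorem 5 does not extend to general families under standard complexity assumptions.

**Theorem 7.** *Consider completion instances of (3) with rational data, equal weights and at most $K$ sets, which may cross and have at most five modes each. Computing $\min F$ to within $\varepsilon$, with $\varepsilon$ given in binary, is #P-hard. It is BQP-hard even when $I$ and $\Lambda$ are polynomial in $K$.*

Thus, for crossing families, even a method with cost polynomial in $1/\varepsilon$ would simulate quantum computers efficiently.

## 6 Related Work

Sums of nuclear norms were introduced for Tucker rank [6, 15, 21] and later adapted to TT rank [13, 19]. Their standard solvers operate on the full tensor. The representer theorem of Signoretto et al. [20] reduces each mode to the span of the data, which leaves a core of size exponential in $K$. Scalable methods usually change the problem: Nimishakavi et al. [17] use a latent norm, Yao et al. [22] use a nonconvex penalty, and Krämer [14] alternates on a log-det objective. We know of no earlier algorithm for the Schatten TT norm with a global guarantee and cost polynomial in $K$. Table 1 gives a comparison.

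| Method | Reaches the convex optimum | Time |
|---|---|---|
| TT-ADMM [13] | in the limit | $O(KI^{3K/2})$ per iteration |
| TT-RALS [13] | not guaranteed | polynomial per iteration |
| Alternating reweighting [14] | different objective | polynomial per iteration |
| **TT-Path** | to accuracy $\varepsilon$ | $\mathrm{poly}(n,K,I,\log\Lambda)$ in total |

*Table 1: Rank-adaptive methods for TT completion.*

Bachmayr and Schneider [2] threshold the unfoldings of a tree successively and obtain rank-controlled solvers for elliptic equations. They note that they have no characterization of their thresholding by a single convex problem. Kelbel et al. [5] run an interior-point method in TT format for general semidefinite programs, where rank growth in the Newton systems is a difficulty. Theorems 1 and 4 rule out such growth for (3).

Several of our tools are known. The barrier and its local norm come from Nesterov and Nemirovskii [16], and predictor–corrector continuation is classical. Exponential sums are the standard way to approximate inverses of Kronecker sums [7]. Placing a weight matrix on either side of an unfolding appears in [14]. Hackbusch et al. [11] proved *local* convergence of truncated Newton iterations when the limit is assumed to be compressible. Here we prove compressibility, and Theorem 3 makes the convergence global. The encoding of a circuit in a matrix inverse, used for Theorem 7, follows Harrow et al. [12].

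## 7 Conclusion

We showed that the convex relaxation of TT rank minimization can be solved in polynomial time, as can its analogue for any cross-free family of unfoldings. With crossing unfoldings, the problem is #P-hard.

The results concern computation. The estimator is unchanged, and so is the number of samples it needs for recovery, which can be exponential in $K$. Our running time has a high degree, and we have neither analyzed floating-point error nor run experiments. A faster solver for the Newton system is the natural next step.

## Appendix A. Proof of Theorem 1

We use a standard quadrature for $1/u$.

**Lemma 8.** *For $m\ge1$, let $h=m^{-1/2}$ and $s_m(u)=\sum_{|j|\le m}he^{jh}\exp(-ue^{jh})$. Then for all $u\ge1$,*
$$|1-us_m(u)|\le C\min\{1,ue^{-\sqrt m}\}.$$

*Proof.* The function $k(v)=e^v\exp(-e^v)$ has Fourier transform $\Gamma(1-i\omega)$, whose squared modulus is $\pi\omega/\sinh(\pi\omega)$. Poisson summation gives $h\sum_{j\in\mathbb Z}k(\log u+jh)=1+O(e^{-1/h})$. The terms with $|j|\le m$ sum to $us_m(u)$, so $0\le us_m(u)\le C$. Since $k(v)\le\min\{e^v,e^{-v}\}$, the remaining terms sum to at most $(u+1)e^{-mh}$. ∎

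**Step 1. Rewrite the optimality condition.** Assume $x:=\|X\|_F>0$, and take compact SVDs $Q_S(X)=U_S\operatorname{diag}(\sigma_{S,j})V_S^T$. Optimality gives
$$\rho X+\sum_{S\in\mathcal S}Q_S^*\big(U_S\operatorname{diag}(\gamma_{S,j})V_S^T+N_S\big)=G,\tag{6}$$
where $G=\rho B+\mathfrak X^*(Y-\mathfrak X(X))$ has rank at most $R$, $U_S^TN_S=0$ and $N_SV_S=0$.

For a minimizer of $F$, we have $\gamma_{S,j}=w_S$, and we put $\gamma_S=w_S$. For $X_t$, we have $N_S=0$ and $\gamma_{S,j}=w_S\varphi'(tw_S\sigma_{S,j})$, and we put $\gamma_S=w_S\varphi'(tw_Sx)$. Because $\varphi'(s)$ increases and $\varphi'(s)/s$ decreases, both cases satisfy
$$\gamma_S\sigma_{S,j}/x\le\gamma_{S,j}\le\gamma_S.$$

**Step 2. Derive a Sylvester equation.** Fix $T$, and choose the sides $S'$ by (N). Let $P_S$ be the symmetric operator on $\mathcal X_{S'}$ with eigenvalue $\gamma_{S,j}/\sigma_{S,j}$ on the $j$-th singular vector on that side, and eigenvalue $\gamma_S/x$ on the orthogonal complement of these vectors. Extend it by the identity on the other modes.

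The $S$-th term of (6) equals $P_SX+Q_S^*N_S$. With $\theta=\max_{S\in\mathcal S}\|Q_S(X)\|_s/x\ge1$, we have
$$P_S\succeq(\gamma_S/x)\,\mathrm{Id},\qquad\langle X,P_SX\rangle\le\theta\gamma_Sx.$$

Write $Q_T(X)=U\Sigma V^T$ in compact form. Apply $Q_T$ to (6), and multiply by $U^T$ on the left and $V$ on the right. Every $N_S$ disappears by (1), since $Q_S^*N_S\in\mathcal U_{S'}(X)^\perp\otimes\mathcal X_{(S')^c}$. Every $P_S$ acts only on the rows or only on the columns. Hence there are $L,L'\succeq0$ with
$$\mathcal H\Sigma:=L\Sigma+\Sigma L'=U^TQ_T(G)V.$$
With $a=\rho+\sum_S\gamma_S/x>0$, the operator $\mathcal H$ satisfies $\mathcal H\succeq a\,\mathrm{Id}$ and $\langle\Sigma,\mathcal H\Sigma\rangle\le\theta ax^2$.

**Step 3. Approximate its solution.** Put $\widetilde\Sigma=a^{-1}s_m(\mathcal H/a)\mathcal H\Sigma$. Since $e^{-v\mathcal H}Z=e^{-vL}Ze^{-vL'}$ and $\mathcal H\Sigma$ has rank at most $R$, the matrix $\widetilde\Sigma$ has rank at most $(2m+1)R$. Lemma 8 gives $|1-us_m(u)|^2\le Cue^{-\sqrt m}$. By the spectral theorem,
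$$\|\Sigma-\widetilde\Sigma\|_F^2\le Ce^{-\sqrt m}\langle\Sigma,\mathcal H\Sigma\rangle/a\le C\theta e^{-\sqrt m}x^2.$$
Applying the Cauchy–Schwarz inequality to consecutive blocks of $2R$ singular values, we obtain
$$\sum_{j>(2m+1)R}\sigma_j(Q_T(X))\le C\sqrt{R\theta}\,x\sum_{l\ge m}e^{-\sqrt l/2}\le C\sqrt{R\theta}\,e^{-\sqrt m/4}x.\tag{7}$$

Taking $m=1$ gives $\|Q_T(X)\|_s\le(\sqrt{3R}+C\sqrt{R\theta})x$ for every node. Choosing $T\in\mathcal S$ that attains $\theta$ shows $\theta\le CR$. This proves the claim for $r<3R$, and (7) proves it for $r\ge3R$. ∎

## Appendix B. Proof of Theorem 2

We first record the derivatives of the barrier. For $\|W\|<1$, define
$$\mathcal L\Delta=\begin{pmatrix}\mathrm{Id}&W\\W^T&\mathrm{Id}\end{pmatrix}^{-1/2}\begin{pmatrix}0&\Delta\\\Delta^T&0\end{pmatrix}\begin{pmatrix}\mathrm{Id}&W\\W^T&\mathrm{Id}\end{pmatrix}^{-1/2}.$$
Then $b(W+\Delta)=b(W)-\log\det(\mathrm{Id}+\mathcal L\Delta)$, and therefore
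$$\nabla b(W+\Delta)=-\mathcal L^*\big[(\mathrm{Id}+\mathcal L\Delta)^{-1}\big],\qquad\nabla^2b(W)=\mathcal L^*\mathcal L.\tag{8}$$
By conjugacy, $W=\nabla\Phi(Z)$ if and only if $Z=\nabla b(W)$, and then $\nabla^2\Phi(Z)=\nabla^2b(W)^{-1}$.

For a compact SVD $Z=U\operatorname{diag}(s_j)V^T$, we have $\nabla\Phi(Z)=U\operatorname{diag}(\varphi'(s_j))V^T$. This is the off-diagonal block of the odd function $\varphi'$ applied to $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$. The Daleckii–Krein formula [3, Theorem V.3.3] says that the derivative of a matrix function multiplies entries, in an eigenbasis, by divided differences. With $p_j=\frac12-\varphi'(s_j)/s_j\in[0,\frac12]$, it gives
$$\nabla^2\Phi(Z)\Delta=\tfrac12\Delta-U\operatorname{diag}(p)U^T\Delta-\Delta V\operatorname{diag}(p)V^T+U\mathcal K(U^T\Delta V)V^T.\tag{9}$$
Here
$$\mathcal K(E)_{ij}=(p_i+p_j-\tfrac12)E_{ij}+d^-_{ij}\frac{E_{ij}+E_{ji}}2+d^+_{ij}\frac{E_{ij}-E_{ji}}2,\qquad d^\pm_{ij}=\frac{\varphi'(s_i)\pm\varphi'(s_j)}{s_i\pm s_j},$$
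and $d_{ij}^-=\varphi''(s_i)$ when $s_i=s_j$. Since $0<\varphi''\le\frac12$, all divided differences lie in $(0,\frac12]$. Thus
$$0\prec\nabla^2\Phi\preceq\tfrac12\mathrm{Id},\qquad\nabla^2b\succeq2\,\mathrm{Id}.\tag{10}$$

**Step 1. Bound the gap.** Let $Z_S=tw_SQ_S(X_t)$ have singular values $s_{S,j}$, and let $W_S=\nabla\Phi(Z_S)$. Optimality reads
$$\mathcal CX_t=D-\sum_Sw_SQ_S^*W_S.\tag{11}$$
Pairing with $X_t$ gives $\|X_t\|_F\le\|D\|_F/\rho$. Apply Theorem 1 with $r$ of order $R\log^2(2+Rtw\|D\|_F/\rho)$. Since $|\mathcal S|\le2K$, we get
$$1+\sum_{S,j}\min\{1,s_{S,j}\}\le\nu_t.\tag{12}$$
The convex function $f(X)+\sum_Sw_S\langle W_S,Q_S(X)\rangle$ lies below $F$, and by (11) it is minimized at $X_t$. Hence
$$F(X_t)-\min F\le\frac1t\sum_{S,j}s_{S,j}\big(1-\varphi'(s_{S,j})\big)\le\frac{\nu_t}t,$$
where we used $s(1-\varphi'(s))=s+1-\sqrt{1+s^2}\le\min\{1,s\}$.

**Step 2. Write the path as a fixed point.** We now regard $W=(W_S)_S$ as one variable. Thus $b$ denotes the sum of the barriers, and $\mathcal L$ is block diagonal. Define
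$$X(W)=\mathcal C^{-1}\Big(D-\sum_Sw_SQ_S^*W_S\Big),\qquad q(W)=\tfrac12\langle X(W),\mathcal CX(W)\rangle.$$
The $S$-th block of $\nabla q(W)$ is $-w_SQ_S(X(W))$. So the $W$ of Step 1 satisfies $t\nabla q(W)+\nabla b(W)=0$. Conversely, any solution $W'$ of this equation with parameter $t'$ has $X(W')=X_{t'}$.

Put $H_*=t\nabla^2q+\mathcal L^*\mathcal L$ and $\|\Delta\|_*=\|H_*^{1/2}\Delta\|_F$. Let $t'=te^z$, $\zeta=e^{-z}-1$ and $\Xi=\mathcal L\Delta$. By (8), the equation $t\nabla q(W+\Delta)+(1+\zeta)\nabla b(W+\Delta)=0$ is equivalent to
$$\Delta=-H_*^{-1}\Big(\zeta\nabla b(W)+\mathcal L^*\big[(\zeta\Xi-\Xi^2)(\mathrm{Id}+\Xi)^{-1}\big]\Big).\tag{13}$$

**Step 3. Solve it for complex $z$.** Extend all linear maps complex-linearly, and use Hermitian norms. Since $H_*\succeq\mathcal L^*\mathcal L$, we have $\|\Xi\|_F\le\|\Delta\|_*$ and $\|H_*^{-1}\mathcal L^*E\|_*\le\|E\|_F$ for every $E$. Moreover, by (12),
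$$\|H_*^{-1}\nabla b(W)\|_*^2\le\sum_S\langle Z_S,\nabla^2\Phi(Z_S)Z_S\rangle=\sum_{S,j}\Big(1-\frac1{\sqrt{1+s_{S,j}^2}}\Big)\le\nu_t.$$

If $|z|<1/(40\sqrt{\nu_t})$, then $|\zeta|\le1/(20\sqrt{\nu_t})\le1/20$. The power series of the bracket in (13) is majorized by $\psi(u)=(u/20+u^2)/(1-u)$. We have $\psi(1/10)=1/60$ and $\psi'(1/10)<1/2$. So the right side of (13) maps the ball $\|\Delta\|_*\le1/10$ into itself and contracts it by a factor $1/2$.

Its iterates from zero are holomorphic in $z$ and converge uniformly, so the fixed point $\Delta(z)$ is holomorphic. For real $z$ it is real, and $\mathrm{Id}+\Xi\succ0$ shows that $W+\Delta(z)$ lies in the domain of $b$. Thus $X(W+\Delta(z))$ extends $X_{te^z}$. By (10), $\|\Delta(z)\|_F\le1$, so this extension is within $w/\rho$ of $X_t$. ∎

## Appendix C. Proof of Theorem 3

Let $\beta=7\sqrt K$. Suppose that a tensor is within $2\eta$ of $x(\tau)$. By (c), each of its unfoldings is within $3\eta$ of a matrix of rank at most $r(\eta)$. By (2), its truncation is within $(2+3\sqrt{2K})\eta\le\beta\eta$ of $x(\tau)$.

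We prove $\|x_j-x(jh)\|_F\le\beta\eta$ by induction. For $j\le-j_0$, this follows from (b).

For later $j$, first suppose that the predictor in (5) used exact points of the curve. Its error would be an $m$-th finite difference, which by (a) has norm at most $h^mm!\,M\delta^{-m}\le M8^{-m}$. The errors in the stored points add at most $2^m\beta\eta=\beta8^{-m}$. Hence
$$\|\bar x_j-x(jh)\|_F\le(M+\beta)8^{-m}\le1.$$
By (d), the corrected error is at most $M(M+\beta)^264^{-m}+\eta\le2\eta$, and truncation completes the induction.

Finally, $\log M=O(m)$ gives $j_0=O(m^2/\delta)$, and $\bar x_j$ is a combination of $m$ tensors of rank at most $r(\eta)$. ∎

## Appendix D. Proof of Theorem 4

Write $\nabla^2F_t(X)=\rho(\mathrm{Id}+H)$, where
$$\rho H=\mathfrak X^*\mathfrak X+\sum_Stw_S^2\,Q_S^*\,\nabla^2\Phi\big(tw_SQ_S(X)\big)\,Q_S.$$
By (10), $0\preceq H\preceq\kappa\,\mathrm{Id}$. The SVD at each node supplies the singular vectors in formats of rank at most $r$. This gives $\nabla F_t(X)$. By (9), it also gives $H$ as a sum of $O(n+Kr^2)$ operators of rank at most $(r+R)^2$. Both are therefore computable in tree format in polynomial time.

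**Step 1. Split the Hessian at a node $T$.** Let
$$\mathcal U=\mathcal U_T(X)+\sum_i\mathcal U_T(A_i),\qquad\mathcal V=\mathcal U_{T^c}(X).$$
Both have dimension at most $r+R$. We claim that
$$H=L\otimes\mathrm{Id}+\mathrm{Id}\otimes L'+E_1+E_2,\tag{14}$$
where $L,L'\succeq0$ act on $\mathcal X_T,\mathcal X_{T^c}$, and $E_1,E_2$ are symmetric with ranges in $\mathcal U\otimes\mathcal X_{T^c}$ and $\mathcal X_T\otimes\mathcal V$, respectively.

We put $\mathfrak X^*\mathfrak X/\rho$ into $E_1$. Next consider $S$ with $S'\subset T$. In (9), combine $\frac12\mathrm{Id}$ with the one-sided term acting on $S'$. The result is positive semidefinite and acts within $T$, so it goes into $L$. The other two terms are symmetric with range in $\mathcal X_{S'}\otimes\mathcal U_{(S')^c}(X)$. Since $T^c\subset(S')^c$, this space lies in $\mathcal X_T\otimes\mathcal V$ by (1), so they go into $E_2$. The case $S'\subset T^c$ is symmetric. This proves (14).

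Both $H$ and the Kronecker sum in (14) lie between $0$ and $\kappa\,\mathrm{Id}$. Hence $E=E_1+E_2$ satisfies $\|E\|\le\kappa$.

**Step 2. Approximate the inverse.** Let $H_0=\mathrm{Id}+H-E$ and $J_*=(\mathrm{Id}+H)^{-1}$. By Lemma 8, $P=s_m(H_0)$ satisfies $\|P-H_0^{-1}\|\le\xi:=Ce^{-\sqrt m}$. It has the form $P=\sum_{j=1}^{2m+1}P_j\otimes P_j'$.

The inverse of $\mathrm{Id}+H_0^{-1}E$ is $\mathrm{Id}-J_*E$, which has norm at most $1+\kappa$. So if $\xi\kappa(1+\kappa)\le1/2$, then $\Gamma=\mathrm{Id}+PE$ is invertible and $\|\Gamma^{-1}\|\le2(1+\kappa)$. From $J_*=H_0^{-1}(\mathrm{Id}-EJ_*)$ we obtain
$$\Gamma^{-1}P-J_*=\Gamma^{-1}(P-H_0^{-1})(\mathrm{Id}-EJ_*),$$
and therefore
$$\|\Gamma^{-1}P-J_*\|_F\le2\sqrt N(1+\kappa)^2\xi.\tag{15}$$

**Step 3. Bound the rank of $\Gamma^{-1}P$ at $T$.** Put $\bar{\mathcal U}=\mathcal U+\sum_jP_j\mathcal U$ and $\bar{\mathcal V}=\mathcal V+\sum_jP_j'\mathcal V$. Their dimensions are at most $d=(2m+2)(r+R)$. Let $\Pi_0,\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projections onto
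$$\bar{\mathcal U}\otimes\bar{\mathcal V},\qquad\bar{\mathcal U}\otimes\bar{\mathcal V}^\perp,\qquad\bar{\mathcal U}^\perp\otimes\bar{\mathcal V},\qquad\bar{\mathcal U}^\perp\otimes\bar{\mathcal V}^\perp.$$
The nonzero blocks of $PE_1$ have both indices in $\{0,1\}$, and those of $PE_2$ have both indices in $\{0,2\}$. Hence $\Gamma$ acts as the identity on block 3, which it does not couple to the others. Also,
$$\Gamma\Pi_1-\Pi_1\Gamma=\Pi_0\Gamma\Pi_1-\Pi_1\Gamma\Pi_0$$
has matrix rank at most $2d^2$. Multiplying by $\Gamma^{-1}$ on both sides shows the same for $\Pi_1\Gamma^{-1}-\Gamma^{-1}\Pi_1$. So the $(1,2)$ and $(2,1)$ blocks of $\Gamma^{-1}$ have matrix rank at most $2d^2$.

We now count the Kronecker products needed for $\Gamma^{-1}$.

- Block $(3,3)$ needs one.
- The blocks with indices in $\{0,1\}$ form an operator on $\bar{\mathcal U}\otimes\mathcal X_{T^c}$, which needs at most $d^2$. The same holds for the remaining blocks with indices in $\{0,2\}$.
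- Blocks $(1,2)$ and $(2,1)$ together are a sum of at most $4d^2$ operators $uv^T$, where $Q_T(u)$ and $Q_T(v)$ have rank at most $d$. Each of these needs at most $d^2$.

Thus $\Gamma^{-1}P$ has rank at most $7(2m+1)d^4$ at $T$. By (15), for $0<\eta'<1/2$, the operator $J_*$ is within Frobenius distance $\eta'$ of an operator whose rank at $T$ is
$$O\big((r+R)^4\log^{10}(\kappa N/\eta')\big).\tag{16}$$
The same argument applies to $e^\tau H$ for every $\tau\le0$.

**Step 4. Track the resolvent.** We apply Theorem 3 to $x(\tau)=(\mathrm{Id}+e^\tau H)^{-1}$, with $\delta=1$ and $M=\sqrt N(1+\kappa)$.

This curve is holomorphic for $|\operatorname{Im}\tau|<\pi/2$ and has operator norm at most one there. Cauchy's estimate gives (a). Property (b) holds with $x_{-\infty}=\mathrm{Id}$, and (c) is (16). For (d), we use the Newton–Schulz step $x^+=2\bar x-\bar x(\mathrm{Id}+e^\tau H)\bar x$, which satisfies
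$$x(\tau)-x^+=(x(\tau)-\bar x)(\mathrm{Id}+e^\tau H)(x(\tau)-\bar x).$$

An extrapolation order of $O(\log(KM+K/(\rho\eta)))$ gives $\|x_0-J_*\|_F\le\rho\eta$, and we return $J=x_0/\rho$. Each step uses one linear combination, two operator products and one truncation. Since $\log N\le K\log I$, all ranks and the number of steps are polynomial. ∎

## Appendix E. Proofs of Theorem 5 and Corollary 6

**Step 1. Make the problem strongly convex.** A minimizer satisfies $w\|\widehat X\|_F\le F(0)$, so $\|\widehat X-B\|_F^2\le\Lambda^C$. We add $\varepsilon\Lambda^{-C}$ to $\rho$. This does not decrease $F$ anywhere, and it increases $F(\widehat X)$ by at most $\varepsilon/2$. It now suffices to reach accuracy $\varepsilon/2$, and we have $1/\rho\le\Lambda^{O(1)}$.

By Theorem 2, there is $t_1=\Lambda^{O(1)}$ with $F(X_{t_1})-\min F\le\varepsilon/4$. Moreover, $\nu_t\le\nu_{t_1}=O(KR\log^2\Lambda)$ for all $t\le t_1$.

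**Step 2. Verify (a)–(d).** Let $x(\tau)=X_{t_1e^\tau}$ and $\delta=1/(40\sqrt{\nu_{t_1}})$. Let $M=\Lambda^{O(1)}$ be sufficiently large.

Property (a) follows from Theorem 2 and Cauchy's estimate.

For (b), equation (11) and $\|\nabla\Phi(Z)\|_F\le\|Z\|_F$ give
$$\|X_t-\mathcal C^{-1}D\|_F\le tw^2\|X_t\|_F/\rho.$$
The starting point equals $B+\mathfrak X^*(\rho\,\mathrm{Id}+\mathfrak X\mathfrak X^*)^{-1}(Y-\mathfrak X(B))$. It has rank at most $R$ and is computed from an $n\times n$ linear system.

Property (c) holds with $r(\eta)=O(R\log^2(\Lambda/\eta))$ by Theorem 1.

For (d), we first show that $\nabla^2\Phi$ is 1-Lipschitz. Put $\Delta'=\nabla^2\Phi(Z)\Delta$. Differentiating $\nabla^2\Phi=(\nabla^2b)^{-1}$ and using (8) and (10), we get
$$|\nabla^3\Phi(Z)[\Delta,\Delta,\Delta]|=2\big|\operatorname{tr}\big((\mathcal L\Delta')^3\big)\big|\le2\langle\Delta,\nabla^2\Phi(Z)\Delta\rangle^{3/2}\le\|\Delta\|_F^3.$$
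A symmetric trilinear form on a Euclidean space attains its norm on the diagonal, so the claim follows. Hence $\nabla^2F_t$ is $t^2w^3$-Lipschitz. It is also bounded below by $\rho\,\mathrm{Id}$. An exact Newton step from $\bar X$ therefore has error at most
$$\frac{t^2w^3}{2\rho}\|\bar X-X_t\|_F^2.$$
When $\|\bar X-X_t\|_F\le1$, we have $\|\nabla F_t(\bar X)\|_F\le\rho(1+\kappa)=\Lambda^{O(1)}$. So Theorem 4 performs the step with additional error at most $\eta$ in polynomial time.

**Step 3. Combine the results.** Apply Theorem 3 with $m=\lceil C\log\Lambda\rceil$. It makes $O(m^2/\delta)=O(\sqrt{KR}\log^3\Lambda)$ Newton steps on tensors of rank $O(R\log^3\Lambda)$. The total cost is thus polynomial.

The output $\widetilde X$ has rank at most $r=O(R\log^2\Lambda)$ and is within $\eta_1=7\sqrt K16^{-m}$ of $X_{t_1}$. Pairing with the polar factor of $Q_S(\widetilde X)$, whose Frobenius norm is at most $\sqrt r$, gives
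$$\|Q_S(\widetilde X)\|_s\le\|Q_S(X_{t_1})\|_s+\sqrt r\,\eta_1.$$
Also $|f(\widetilde X)-f(X_{t_1})|\le\Lambda^{O(1)}\eta_1$. For $C$ large enough, $F(\widetilde X)\le F(X_{t_1})+\varepsilon/4$. This proves Theorem 5. ∎

**Proof of Corollary 6.** For $\mu>0$, define the convex function
$$v_\mu(z)=\min_X\Big\{\frac1{2\mu}\|z-\mathfrak X(X)\|^2+g(X)\Big\},\qquad z\in\mathbb R^n.$$
Theorem 5 evaluates it to any accuracy and supplies a corresponding $X$.

For the first problem, take $\mu=\varepsilon/\Lambda^2$. For all $X$ and $z$,
$$\ell(\mathfrak X(X))\le\ell(z)+\frac1{2\mu}\|z-\mathfrak X(X)\|^2+\frac\varepsilon2,$$
and $\min_z(\ell+v_\mu)$ is at most the desired optimum. So it suffices to minimize $\ell+v_\mu$ to accuracy $\varepsilon/4$, and then to compute the corresponding $X$ to accuracy $\varepsilon/4$. Comparison with $z=0$ shows that the minimizers have norm at most $\Lambda^{O(1)}$. A convex function with an approximate value oracle can be minimized over a ball in time polynomial in the dimension and in the logarithms of the radius, the range and the inverse accuracy [9, Section 4.3].

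For the second problem, let $Y$ list the prescribed values and take $\mu=\varepsilon/(w^2n)$. Compute $X$ that attains $v_\mu(Y)$ to within $\varepsilon/2$, and overwrite the $n$ entries. This raises the rank by at most $n$. It raises $g$ by at most
$$w\sqrt n\,\|Y-\mathfrak X(X)\|\le\frac1{2\mu}\|Y-\mathfrak X(X)\|^2+\frac\varepsilon2.$$
Since $v_\mu(Y)$ is at most the constrained optimum, the result is $\varepsilon$-optimal. ∎

## Appendix F. Proof of Theorem 7

Let $p$ be the acceptance probability of a circuit of Hadamard, Toffoli and NOT gates on the all-zero input. Estimating $p$ to within a small constant is BQP-hard, by the universality of these gates [1]. Estimating it to exponential accuracy is #P-hard [4], because the circuit can evaluate a Boolean formula on a uniform input.

**Step 1. Encode $p$ in a matrix inverse.** Run the circuit, flip the sign of the accepting states, and run the circuit backwards. This gives an orthogonal matrix $U=U_m\cdots U_1$, where each gate acts on at most three qubits and we may assume $m\ge3$. We have $U^2=\mathrm{Id}$, and the diagonal entry of $U$ at the all-zero state is $1-2p$. Below, $O^*(\cdot)$ hides factors polynomial in $m$.

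Take one mode for each qubit used, and a clock mode indexed by $\mathbb Z/m\mathbb Z$. Let $S_j$ consist of the clock and the qubits of $U_j$. With $\theta=1-1/m$, define on $\mathcal X_{S_j}$
$$h_j=m^{-3}\,\mathrm{Id}+\theta\,b_j^Tb_j,\qquad b_j=e_j^T\otimes\mathrm{Id}-e_{j-1}^T\otimes U_j.$$
The eigenvalues of $h_j$ lie in $[m^{-3},3]$. The operator $V=\sum_je_je_{j-1}^T\otimes U_j$ is orthogonal, and
$$H:=\sum_jh_j=(1+\theta^2)\,\mathrm{Id}-\theta(V+V^T),\qquad H^{-1}=\frac1{1-\theta^2}\sum_{k\in\mathbb Z}\theta^{|k|}V^k.$$
Let $e$ be the basis tensor with all indices zero, and let $u=\theta^m\in[1/4,1/2]$. The quantity $\langle e,V^ke\rangle$ vanishes unless $m$ divides $k$. It equals $1$ or $1-2p$ according as $k/m$ is even or odd. Hence
$$\gamma:=\langle e,H^{-1}e\rangle=\frac{1+u^2+2u(1-2p)}{(1-\theta^2)(1-u^2)}.\tag{17}$$
In particular, $\gamma$ is of order $m$.

**Step 2. Build a completion problem.** Add binary modes $a_1,\dots,a_m$ and one label mode. The labels are a symbol $\star$ and the pairs $(j,c)$, where $c$ indexes the standard basis of $\mathcal X_{S_j}$. Let $g$ be the sum of the nuclear norms for the sets $\bar S_j=S_j\cup\{a_j\}$. Each set has at most five modes.

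We define a tensor $X^\delta$ for $0\le\delta\le1$ by its slices.

- The slice with label $(j,c)$ is supported on $a_j=0$ and $a_i=1$ for $i\ne j$. There it equals $h_j^{-1}e_c$ on the modes $S_j$, with all other qubits set to zero.
- The slice with label $\star$ is supported on $a_1=\dots=a_m=0$. There it equals $\delta Z$, where $Z=H^{-1}e/\gamma$.

In the slice $(j,c)$, we observe all entries that have its pattern of $a_1,\dots,a_m$ and whose qubits are zero outside $S_i\cup S_j$ for some $i$. In the slice $\star$, we observe only the entry with all other indices zero, whose value is $\delta$.

These are $n=O^*(1)$ entries, and they can be computed without knowing $Z$. Let $v$ be the minimum of $g$ over the tensors that match them.

**Step 3. Evaluate $g(X^\delta)$.** Let $G_i=Q_{\bar S_i}(X^\delta)Q_{\bar S_i}(X^\delta)^T$. Each label determines $a_i$, so $G_i$ is block diagonal with respect to $a_i$. The block $a_i=1$ does not depend on $\delta$. The block $a_i=0$ equals $h_i^{-2}+\delta^2Z_i$, where $Z_i=Q_{S_i}(Z)Q_{S_i}(Z)^T$.

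The integral representation of the inverse square root gives, for $s\ge0$,
$$\|(h_i^{-2}+sZ_i)^{-1/2}-h_i\|\le\tfrac12\|h_i\|^3\|Z_i\|\,s=O^*(s).\tag{18}$$
Since $\langle Z,HZ\rangle=1/\gamma$, we obtain
$$g(X^\delta)-g(X^0)=\frac12\sum_i\int_0^{\delta^2}\operatorname{tr}\big[(h_i^{-2}+sZ_i)^{-1/2}Z_i\big]\,ds=\frac{\delta^2}{2\gamma}+O^*(\delta^4).$$

**Step 4. Certify near-optimality.** Put $W=\sum_i(G_i^{-1/2}\otimes\mathrm{Id})X^\delta$, using pseudoinverses. The $i$-th term is the polar factor of $Q_{\bar S_i}(X^\delta)$. Thus $\langle W,X\rangle\le g(X)$ for all $X$, with equality at $X^\delta$.

The operator $G_i^{-1/2}$ preserves $a_i$ and otherwise acts only on $S_i$. So the slices of $W$ with labels $(j,c)$ are supported on observed entries. By (18), its slice $\star$ equals $\delta HZ=(\delta/\gamma)e$, up to an error $E$ with $\|E\|_F=O^*(\delta^3)$. Hence $W-E$ is supported on observed entries.

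For a constrained minimizer $X$, we have $\|X\|_F\le g(X)\le g(X^\delta)=O^*(1)$. Therefore
$$g(X^\delta)\ge v\ge\langle W,X\rangle=g(X^\delta)+\langle E,X-X^\delta\rangle\ge g(X^\delta)-O^*(\delta^3).$$
Together with Step 3, this gives
$$v=g(X^0)+\frac{\delta^2}{2\gamma}+O^*(\delta^3).\tag{19}$$

**Step 5. Pass to the squared loss.** Changing one entry by $s$ changes $g$ by at most $m|s|$. So $v$ is $m\sqrt n$-Lipschitz in the observed values, and we may round them to rationals while preserving (19). For the same reason, problem (3) with all weights equal to $\lambda$ satisfies
$$\lambda v-\tfrac12\lambda^2m^2n\le\min F\le\lambda v.$$

Take $\lambda=\delta^3/(m^2n)$ and $\varepsilon=\lambda\delta^3$. The tensor $X^0$ is sparse and explicit, so $g(X^0)$ can be computed to the required accuracy in polynomial time. By (17) and (19), an $\varepsilon$-approximation of $\min F$ determines $p$ up to $O^*(\delta)$. An inverse polynomial $\delta$ proves BQP-hardness with polynomial $\Lambda$. An exponentially small $\delta$ proves #P-hardness. ∎
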